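# Shortest Kronecker-Product Representations of Higher-Order Singular-Value Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivatives of singular values can be written as sums of Kronecker products, and the number of terms governs the cost of using such a formula. We study how small this number can be for a simple non-zero singular value of a real $m\times n$ matrix of rank $r$. The Hessian formula of Luo, O'Riordan and McDermott has $m+n+2r-4$ terms, and we prove that no shorter one exists. For fixed $m\ge n\ge3$, the shortest formula for the $p$-th derivative has between $2^{p-1}$ and $2^pp^{O(1)}$ terms, so its growth rate is $2$ for every such size. If arbitrary matrices are allowed as factors, the minimum has exact order $p^{2(m+n)-4}$ when $m+n$ is odd and $p^{2(m+n)-6}$ when $m+n$ is even. The border rank is smaller by a factor of order $p$. These exponents come from the characteristic variety of the constant-coefficient differential equations satisfied by a singular value, which we determine.

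## 1. Introduction

Singular-value derivatives enter sensitivity analysis and the stochastic calculus of matrix processes. Luo, O'Riordan and McDermott (2025) propose to derive them at every order from Kato's perturbation theory and to write the results as sums of Kronecker products.

For example, let $A\in\mathbb R^{m\times n}$, $m\ge n$, have rank $r$, singular values $\sigma_i$ and singular bases $(u_i)$, $(v_j)$. Set $\sigma_i=0$ for $i>n$. For a simple $\sigma_k>0$ and $i\ne k$, put
$$a_i=\frac{\sigma_k}{\sigma_k^2-\sigma_i^2},\qquad b_i=\frac{\sigma_i}{\sigma_k^2-\sigma_i^2}.$$
Their Lemma 6.1 writes the Hessian of $\sigma_k$ as
$$
\begin{aligned}
&\sum_{i\ne k,\,i\le m}a_i(v_k\otimes u_i)(v_k\otimes u_i)^\top+\sum_{j\ne k,\,j\le n}a_j(v_j\otimes u_k)(v_j\otimes u_k)^\top\\
&\quad+\sum_{l\ne k,\,l\le r}b_l\big[(v_k\otimes u_l)(v_l\otimes u_k)^\top+(v_l\otimes u_k)(v_k\otimes u_l)^\top\big].
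\end{aligned}\tag{1}
$$

We ask how far (1) and its higher-order analogues can be shortened. Regard $T_p=D^p\sigma_k(A)$ as an element of $(\mathbb R^{m\times n})^{\otimes p}$, and identify $v\otimes u$ with $uv^\top$. We use three measures of length.

- The **Kronecker length** $K_p$ is the least number of terms $X_1\otimes\dots\otimes X_p$, with rank-one matrices $X_i$, that sum to $T_p$. The factors need not be built from singular vectors.
- The **rank** $R_p$ is the same minimum with arbitrary matrices $X_i$.
- The **border rank** $\underline R_p$ is the least $R$ such that $T_p$ is a limit of tensors of rank at most $R$.

Thus $\underline R_p\le R_p\le K_p$. All our upper bounds use real factors, and all our lower bounds allow complex ones.

### 1.1 Perturbation Theory and Tensor Rank

**Analytic perturbation theory** gives eigenvalue coefficients of every order (Kato, 1995). Second-order formulas appear in Magnus (1985) for eigenvalues and in Sun (1988) for singular values. The Kronecker formulation studied here is due to Luo et al. (2025); see also Luo (2026). These works do not address minimal length, and we know of no earlier lower bounds for it. Since $T_p$ is symmetric, a dimension count gives $R_p=O(p^{mn-1})$ and $K_p=O(p^{mn-1}n^p)$ for fixed $m,n$.

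**Tensor rank theory** bounds border rank below by the rank of any matrix unfolding (Landsberg, 2012). Carlini et al. (2015) obtain stronger bounds for symmetric decompositions from colon ideals of the annihilator. Our lower bound for $R_p$ adapts their idea to non-symmetric decompositions. Our argument for the Hessian is related to the use of Sylvester's rank inequality by Wang and Seigal (2022).

**Constant-coefficient differential equations** are solved by superposing plane waves along a characteristic variety. This is the Ehrenpreis–Palamodov principle, and it motivates our upper bounds. A classical instance of an equation that holds only in even dimensions is the Fueter–Sce theorem (Sce, 1957).

### 1.2 Schematic Overview

Throughout, $\sigma_k$ is positive and simple. The other singular values are unrestricted. Define
$$d=\begin{cases}2(m+n)-4,&m+n\text{ odd},\\ 2(m+n)-6,&m+n\text{ even}.\end{cases}$$

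**Theorem 1.1 (Length at Large Order).** *Let $m\ge n\ge3$. There are $c,C>0$, depending only on $m,n$, such that for all such $A,k$ and all $p\ge1$,*
$$cp^{d-1}\le\underline R_p\le Cp^{d-1},\qquad cp^{d}\le R_p\le Cp^{d},\qquad 2^{p-1}\le K_p\le Cp^C2^p.$$

For the $6\times10$ matrices in the experiments of Luo et al., the rank has order $p^{26}$, whereas the dimension count gives $p^{59}$.

The exponent $d$ is the dimension of a cone of matrices. Let $W_1$ consist of the real matrices of rank at most one. Let $W_2$ consist of the real matrices with singular values $(t,t,0,\dots,0)$, $t\ge0$. Put
$$W=\begin{cases}\{X\in\mathbb R^{m\times n}:\operatorname{rank}X\le2\},&m+n\text{ odd},\\ W_2,&m+n\text{ even}.\end{cases}$$
Let $\mathcal P=\mathbb C[X_{ij}]$, with degree-$s$ part $\mathcal P_s$. For $P\in\mathcal P$, the operator $P(\partial)$ replaces $X_{ij}$ by $\partial/\partial A_{ij}$. Set
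$$\mathcal I=\{P\in\mathcal P:\ P(\partial)\sigma_k=0\text{ near }A\}.$$

**Theorem 1.2 (Differential Equations of a Singular Value).** *Let $m\ge n\ge3$. The ideal $\mathcal I$ depends only on $m,n$. It is primary but not prime, and its radical is the ideal $\mathfrak q$ of polynomials vanishing on $W$. The complex variety $V(\mathfrak q)$ has dimension $d$.*

**Theorem 1.3 (Length at Fixed Order).** *For all $m\ge n\ge1$,*
$$K_2=m+n+2r-4.$$
*For $m\ge n\ge p\ge3$, each of $\underline R_p,R_p,K_p$ lies between two positive multiples of*
$$m^{\lfloor p/2\rfloor}\,n^{\lfloor (p-1)/2\rfloor},$$
*with constants depending only on $p$.*

Section 3 constructs differential equations from a Gaussian integral. Section 4 uses the singularities of the singular values to restrict all other equations, which proves Theorem 1.2. Section 5 shows that the single tensor $T_p$ determines $\mathcal I$ up to a degree proportional to $p$, and deduces Theorem 1.1. Sections 6 and 7 prove Theorem 1.3.

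### 1.3 Contributions

1. **Sharp Growth in the Order.** We find the exact orders of rank and border rank, and the exact exponential rate of the Kronecker length.
2. **A Parity Effect.** We determine the characteristic variety of a singular value. It loses two dimensions when $m+n$ is even.
3. **Optimality at Fixed Order.** We prove that (1) is a shortest formula, and find the sharp dependence on $m,n$ at every higher order.

## 2. Branches and Derivative Conventions

### 2.1 Analytic Branches

Let $\chi(z,A)=\det(z^2I_n-A^\top A)$, also for complex $A$. A *branch* is a germ of a holomorphic function of $A$ whose values are simple roots of $\chi(\cdot,A)$. A simple positive singular value defines a branch. The group $\mathcal G=SO(m)\times SO(n)$ acts by $A\mapsto UAV^\top$.

**Lemma 2.1 (Continuation of Branches).** *Let $n\ge2$, and let $A$ be real with $\sigma_1>\dots>\sigma_n>0$. Every signed permutation of $(\sigma_1,\dots,\sigma_n)$ with an even number of sign changes arises by analytic continuation along a loop. Consequently all branches have the same annihilator $\mathcal I$, which is homogeneous and $\mathcal G$-invariant.*

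*Proof.* Write $A=U\operatorname{diag}(\sigma)V^\top$, and let $\sigma'$ be the signed permutation of $\sigma$. The vectors in $\mathbb C^n$ whose coordinates have distinct non-zero squares form a connected set. Move $\sigma$ to $\sigma'$ inside it. Along this path the roots of $\chi$ are the coordinates and their negatives.

The endpoint lies in the $\mathcal G$-orbit of $A$. Indeed, a transposition is realized by the same quarter-turn on rows and columns, and a double sign change by negating two rows. Return to $A$ within this connected orbit, where the roots are constant.

These loops act transitively on the $2n$ roots. Any branch can be continued to $A$ off the discriminant of $\chi$, and differential identities persist under continuation. The last two claims follow from the homogeneity and orthogonal invariance of singular values. ∎

### 2.2 Entries in the Singular Bases

Write
$$\mathcal T=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad \mathcal E=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix}.$$
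Let $\Pi$ and $S$ be the eigenprojection and reduced resolvent of $\mathcal T$ at $\sigma_k$. Put $S^{(0)}=-\Pi$ and $S^{(j)}=S^j$ for $j\ge1$. Kato's formula (1995, Ch. II, §2.2) states that
$$\frac{T_p[E,\dots,E]}{p!}=\frac{(-1)^p}{p}\sum_{\substack{j_1+\dots+j_p=p-1\\ j_i\ge0}}\operatorname{tr}\big(\mathcal ES^{(j_1)}\cdots\mathcal ES^{(j_p)}\big).\tag{2}$$

*Remark.* For a linear perturbation, Theorem 4.2 of Luo et al. retains only the terms of (2) with all $j_i\le1$. This is correct for $p\le2$, but not in general. For $A=(1,0)^\top$ and $E=(1,1)^\top$ it gives third coefficient $0$, whereas $\sqrt{(1+t)^2+t^2}=1+t+t^2/2-t^3/2+\cdots$. We therefore work from (2).

View a matrix unit $u_iv_j^\top$ as an edge joining the row index $i$ to the column index $j$, on the vertex set $\{1,\dots,m\}$. Walks may traverse edges in either direction.

**Lemma 2.2 (Closed-Walk Rule).** *Let $E_1,\dots,E_p$ be matrix units.*

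1. *$T_p[E_1,\dots,E_p]=0$ unless the edges can be ordered into a closed walk through $k$.*
2. *If $p\ge3$ and the edges form a simple cycle through $k$, the entry is a product over the vertices $i\ne k$ of the cycle. The factor is $b_i$ if $i$ occurs once as a row and once as a column, and $a_i$ otherwise.*

*Proof.* The entry is the coefficient of $t_1\cdots t_p$ in (2) with $E=\sum t_jE_j$. Each $S^{(j)}$ preserves the blocks spanned by $(u_i,0)$ and $(0,v_i)$, where the second vector is absent for $i>n$. Every term contains $\Pi$, which is supported on block $k$. This proves part 1.

The four entries of $\Pi$ on block $k$ equal $1/2$. On block $i\ne k$, the matrix $S$ has diagonal entries $-a_i$ and off-diagonal entries $-b_i$. A simple cycle admits $2p$ orderings. Its $p-1$ vertices other than $k$ each need a positive exponent, so all these exponents equal $1$. The scalar in front of the claimed product is
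$$\frac{(-1)^p}{p}\cdot2p\cdot\Big(-\frac12\Big)\cdot(-1)^{p-1}=1.\qquad∎$$

## 3. Differential Equations from the Jordan–Wielandt Embedding

In Sections 3–5 we assume $m\ge n\ge3$. Define
$$\Phi(z,A)=\frac1{\det(zI-\mathcal T)}=\frac1{z^{m-n}\chi(z,A)},\qquad \Psi_j(A)=\operatorname*{Res}_{z=\sigma_k(A)}z^j\Phi(z,A).$$
Locally in $A$, this residue is an integral over a fixed circle, so we may differentiate under it. We also use
$$\mathcal C(X)=XX^\top X-\tfrac12\operatorname{tr}(X^\top X)X,\qquad L=\sum_{i,j}(AA^\top A)_{ij}\frac{\partial}{\partial A_{ij}}.$$

**Lemma 3.1 (Equations for the Residues).**

1. *Every $3\times3$ minor of $X$, viewed as a differential operator, annihilates every $\Psi_j$.*
2. *Every entry of $\mathcal C(\partial)$ annihilates $\Psi_2$.*
3. *$(m+n-j-3)\Psi_{j+2}=-(L+2\|A\|_F^2)\Psi_j$.*

*Proof.* **Gaussian Representation.** For $U\in\mathbb R^{m\times2}$ and $V\in\mathbb R^{n\times2}$, put
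$$\alpha=U^\top U,\qquad\beta=V^\top V,\qquad\gamma=\alpha+\beta,\qquad\delta=\alpha-\beta.$$
For real $A$, $z>\|A\|_2$ and a polynomial $F(U,V)$, let
$$\langle F\rangle=(2\pi)^{-(m+n)}\int F\exp\Big(-\frac z2\operatorname{tr}\gamma+\operatorname{tr}(U^\top AV)\Big)\,dU\,dV.$$
Then $\langle1\rangle=\Phi$ and $P(\partial)\Phi=\langle P(UV^\top)\rangle$. By Wick's formula, each $\langle F\rangle$ is a polynomial in $(z,A)$ divided by a power of $\det(zI-\mathcal T)$. Identities between these integrals are therefore identities of rational functions. Since $UV^\top$ has rank at most two, part 1 follows.

**Splitting the Cubic.** Write $M_0$ for the traceless part of a $2\times2$ matrix $M$, so that $(M^2)_0=(\operatorname{tr}M)M_0$. We have $\mathcal C(UV^\top)=U(\beta\alpha)_0V^\top$ and $4\beta\alpha=\gamma^2+[\gamma,\delta]-\delta^2$. Hence
$$4\,\mathcal C(UV^\top)=U\big((\operatorname{tr}\gamma)\gamma_0+[\gamma,\delta]-(\operatorname{tr}\delta)\delta_0\big)V^\top.\tag{3}$$
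Set $\Gamma=\langle U\gamma_0V^\top\rangle$. The first term of (3) integrates to $-2\partial_z\Gamma$.

**Integration by Parts.** Let $h$ range over the two matrices
$$\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
For symmetric $M$ we have $\sum_h\operatorname{tr}(hM)h=2M_0$ and $\sum_hhMh=(\operatorname{tr}M)I$.

The flow $(U,V)\mapsto(Ue^{th},Ve^{-th})$ preserves both Lebesgue measure and $UV^\top$. Its generator $D_h$ satisfies
$$D_h\gamma=h\delta+\delta h,\qquad D_h\delta=h\gamma+\gamma h,\qquad D_h(UMV^\top)=U([h,M]+D_hM)V^\top.$$
Integration by parts gives $z\langle\operatorname{tr}(h\delta)F\rangle=\langle D_hF\rangle$.

Expand $\delta_0=\frac12\sum_h\operatorname{tr}(h\delta)h$ in the last two terms of (3). For the third term this gives
$$z\langle(\operatorname{tr}\delta)U\delta_0V^\top\rangle=\tfrac12\sum_h\langle2\operatorname{tr}(h\gamma)\,UhV^\top\rangle=2\Gamma.$$
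For the second, $h^2=I$ gives $[D_h\gamma,h]=0$ and $[h,[\gamma,h]]=2(h\gamma h-\gamma)$. Therefore
$$z\langle U[\gamma,\delta]V^\top\rangle=\sum_h\langle U(h\gamma h-\gamma)V^\top\rangle=-2\Gamma.$$

**An Exact Derivative.** Adding the three terms gives $4\,\mathcal C(\partial)\Phi=-2\partial_z\Gamma-4\Gamma/z$, that is,
$$z^2\,\mathcal C(\partial)\Phi=-\tfrac12\,\partial_z(z^2\Gamma).$$
The right side has no residues, which proves part 2.

**The Recurrence.** Where the singular values are distinct and positive, $L\sigma_i=\sigma_i^3$. The factorization $\Phi^{-1}=z^{m-n}\prod_{i\le n}(z^2-\sigma_i^2)$ then gives the rational identity
$$(L+z^3\partial_z)\Phi=-\big((m+n)z^2+2\|A\|_F^2\big)\Phi.$$
Multiply by $z^j$ and take residues, using $\operatorname{Res}z^{j+3}\partial_z\Phi=-(j+3)\Psi_{j+2}$. This proves part 3. ∎

Let $Y$ be the variety of complex matrices of rank at most two. It is irreducible of dimension $2(m+n)-4$.

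**Corollary 3.2 (Upper Bound on the Variety).** *We have $V(\mathcal I)\subseteq Y$ and $\dim V(\mathcal I)\le d$.*

*Proof.* **From Residues to $\sigma_k$.** For any ideal $J$, the germs annihilated by some power of $J$ are closed under sums, differentiation and multiplication by polynomials. The last property holds because
$$P(\partial)(A_{ij}f)=A_{ij}P(\partial)f+(\partial P/\partial X_{ij})(\partial)f$$
and differentiation maps $J^{\nu+1}$ into $J^\nu$.

Since $z\chi_z$ contains only the powers $z^2,z^4,\dots,z^{2n}$, there are polynomials $q_l$ with
$$\sigma_k=\operatorname*{Res}_{z=\sigma_k}\frac{z\chi_z}{\chi}=\sum_{l=1}^nq_l(A)\,\Psi_{m-n+2l}.\tag{4}$$
By Lemma 3.1(1), a power of the ideal of $3\times3$ minors annihilates $\sigma_k$. Thus $V(\mathcal I)\subseteq Y$, which settles the odd case.

**The Even Case.** If $m+n$ is even, the indices in (4) are even and at least $2$. For even $j$, the coefficient $m+n-j-3$ is odd, hence non-zero. By Lemma 3.1(3), $\sigma_k$ is therefore obtained from $\Psi_2$ by a differential operator with polynomial coefficients. Lemma 3.1(2) now gives
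$$V(\mathcal I)\subseteq\{X\in Y:\mathcal C(X)=0\}.$$

A complex rank-two matrix $UV^\top$ lies in this set exactly when $\beta\alpha$ is scalar. Such pairs $(\alpha,\beta)$ have dimension at most $4$ in the six-dimensional space of symmetric pairs. Indeed, either one of the two is invertible and the other is a multiple of its inverse, or both are singular.

On pairs $(U,V)$ of full column rank, the map to $(\alpha,\beta)$ is a submersion, and the fibres of $(U,V)\mapsto UV^\top$ have dimension $4$. The rank-two part therefore has dimension at most $2(m+n)-2-4=d$. Matrices of rank at most one form a variety of dimension $m+n-1\le d$. ∎

## 4. The Characteristic Variety

A singular value has conical singularities where it meets another singular value or zero. When such a singularity has even codimension, it restricts the possible differential equations.

**Lemma 4.1 (Obstruction from Conical Singularities).** *Let $Q\notin\mathcal I$, and let $P$ be homogeneous and $\mathcal G$-invariant with $PQ\in\mathcal I$. Then $P$ vanishes on $W_2$. If $m+n$ is odd, it also vanishes on $W_1$.*

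*Proof.* For each cone $W_i$ in question, we construct a ball $\Omega\subset\mathbb R^{m\times n}$ and a real-analytic map $x:\Omega\to\mathbb R^\kappa$, with $\kappa$ even and $\Sigma=\{x=0\}$ non-empty, such that:

- (a) At each point of $\Sigma$, the gradients $\nabla x_1,\dots,\nabla x_\kappa$ are orthogonal, have equal non-zero length, and span a subspace contained in $W_i$.
- (b) On $\Omega\setminus\Sigma$, the ideal $\mathcal I$ annihilates $|x|$, but $Q(\partial)|x|\not\equiv0$.

**A Double Singular Value.** Work near a matrix with $\sigma_1=\sigma_2>\sigma_3>\dots>\sigma_n>0$. Choose analytic orthonormal frames $U=(U_1,U_2)$ and $V=(V_1,V_2)$ for the two leading left and right singular directions, such that $B=U^\top AV$ has positive determinant. Put
$$x=(B_{11}-B_{22},\ B_{12}+B_{21}),\qquad\text{so that}\qquad|x|=\sigma_1-\sigma_2.$$
We have $dB=U^\top dA\,V+(dU^\top U)B+B(V^\top dV)$, where both bracketed matrices are skew-symmetric. On $\Sigma$, the matrix $B$ is a multiple of a rotation, so the last two terms do not affect $dx$. The gradients are thus $U_1V_1^\top-U_2V_2^\top$ and $U_1V_2^\top+U_2V_1^\top$. This gives (a) for $W_2$.

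Suppose $Q(\partial)(\sigma_1-\sigma_2)\equiv0$. Changing the signs of $\sigma_2,\sigma_3$ by Lemma 2.1 gives $Q(\partial)(\sigma_1+\sigma_2)\equiv0$. Adding gives $Q\in\mathcal I$, a contradiction. Hence (b) holds.

**A Zero Singular Value.** Let $m+n$ be odd, so that $\kappa=m-n+1$ is even. Work near a matrix with $\sigma_1>\dots>\sigma_{n-1}>\sigma_n=0$. Choose analytic orthonormal frames $U\in\mathbb R^{m\times\kappa}$ and $v\in\mathbb R^n$ for the complements of the $n-1$ leading singular directions. Put $x=U^\top Av$.

Then $|x|=\sigma_n$, which gives (b). On $\Sigma$ we have $Av=0$ and $U^\top A=0$, so $\nabla x_i=U_iv^\top$. This gives (a) for $W_1$.

**The Leading Singularity.** In either case,
$$g:=Q(\partial)|x|=\varphi\,|x|^{-j},$$
with $j$ odd and $\varphi\not\equiv0$ analytic on $\Omega$. Choose $A_0\in\Sigma$ at which the vanishing order $e$ of $\varphi$ is minimal among points of $\Sigma$. Then $\varphi$ lies locally in the ideal $(x_1,\dots,x_\kappa)^e$. Its leading Taylor form at $A_0$ is therefore a non-zero form $\varphi_e(\xi)$ in $\xi=Dx(A_0)[E]$.

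As $t\downarrow0$,
$$t^{j-e}g(A_0+tE)\longrightarrow\varphi_e(\xi)|\xi|^{-j}$$
with all derivatives, locally uniformly where $\xi\ne0$. Since $P$ is homogeneous and $P(\partial)g=0$, it annihilates this limit.

**Reduction to the Laplacian.** The group $\mathcal G$ acts transitively on the unit sphere of $W_i$. If $P$ does not vanish on $W_i$, it therefore equals a non-zero multiple of an even power of $\|X\|_F$ there. By (a), $P(\partial)$ then acts on functions of $\xi$ as a non-zero multiple of a power of $\Delta_\xi$.

Decomposing $\varphi_e$ into harmonics writes the limit as $\sum_lH_l(\xi)|\xi|^{s_l}$, where $H_l$ is harmonic and homogeneous of degree $l$ and every $s_l$ is odd. We have
$$\Delta\big(H_l|\xi|^s\big)=s(s+2l+\kappa-2)H_l|\xi|^{s-2}.$$
For odd $s$ and even $\kappa$, both scalar factors are odd. No power of $\Delta$ annihilates the limit, so $P$ must vanish on $W_i$. ∎

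*Proof of Theorem 1.2.* Independence of $A,k$ is part of Lemma 2.1.

**Associated Primes.** Let $\mathfrak p=(\mathcal I:Q)$ be an associated prime of $\mathcal I$. It is homogeneous. It is also $\mathcal G$-invariant, because the connected group $\mathcal G$ permutes the finitely many associated primes.

For homogeneous $P\in\mathfrak p$, let $\widetilde P$ be the $\mathcal G$-average of $P\overline P$, where the bar conjugates coefficients. Then $\widetilde P\in\mathfrak p$ is invariant, and $\widetilde P(X)>0$ for every real $X$ with $P(X)\ne0$. Lemma 4.1 shows that $V(\mathfrak p)$ contains $W_2$, and also $W_1$ when $m+n$ is odd.

**Even $m+n$.** The real dimension of $W_2$ is
$$1+2(n-2)+(2m-3)=d,$$
counting the scale, the row space, and an isometry from that plane into $\mathbb R^m$. Its complex Zariski closure thus has dimension at least $d$. By Corollary 3.2, the irreducible variety $V(\mathfrak p)$ has dimension at most $d$. Hence $\mathfrak p=\mathfrak q$ and $\dim V(\mathfrak q)=d$.

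**Odd $m+n$.** Here $W$ is Zariski dense in $Y$, and $V(\mathfrak p)\subseteq Y$. Suppose that some homogeneous $P\in\mathfrak p$ does not vanish on $W$.

Every element of $W$ is $\mathcal G$-equivalent to some $\operatorname{diag}(x_1,x_2,0,\dots,0)$. On these matrices $\widetilde P$ is symmetric in $x_1,x_2$ and even in each. It therefore agrees on $Y$ with a non-zero weighted homogeneous polynomial in
$$t_1=\operatorname{tr}X^\top X,\qquad t_2=\operatorname{tr}\big((X^\top X)^2\big).$$
This polynomial belongs to $\mathfrak p$. Up to a scalar, it is a product of factors $t_1$ and $t_2-\mu t_1^2$ with $\mu\in\mathbb C$. One such factor lies in $\mathfrak p$.

But on non-zero matrices, $t_2/t_1^2$ equals $1$ on $W_1$ and $1/2$ on $W_2$. No factor vanishes on both cones, a contradiction. Hence $\mathfrak p=\mathfrak q$ and $V(\mathfrak q)=Y$.

In both cases $\mathfrak q$ is the only associated prime, so $\mathcal I$ is $\mathfrak q$-primary.

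**A Non-Zero Nilpotent.** Let $\theta=\det(X_{ij})_{i,j\le3}\in\mathfrak q$. Evaluate $\theta(\partial)\sigma_1$ at a diagonal matrix with strictly decreasing positive entries. By Lemma 2.2, only the two $3$-cycles of the determinant contribute, and each gives $b_2b_3$. The value is $2b_2b_3\ne0$, so $\theta\in\mathfrak q\setminus\mathcal I$. ∎

## 5. Length at Large Order

**Lemma 5.1 (One Derivative Tensor Determines the Equations).** *Let $2\le s\le p/(8n^2+1)$ and $P\in\mathcal P_s$. Then*
$$D^{p-s}\big(P(\partial)\sigma_k\big)(A)=0\quad\Longleftrightarrow\quad P\in\mathcal I.$$

*Proof.* Only the forward implication needs proof. Put $g=P(\partial)\sigma_k$. Each $D^jg$ is homogeneous of degree $1-s-j\ne0$. By Euler's identity, $D^{p-s}g(A)=0$ forces all lower derivatives to vanish at $A$. Thus $g$ vanishes there to order greater than $p-s\ge8n^2s$.

Implicit differentiation gives, for every branch $\lambda$,
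$$P(\partial)\lambda=\frac{N(\lambda,A)}{\chi_z(\lambda,A)^{2s-1}},$$
where $N$ is homogeneous of degree $(2s-1)(2n-1)+1-s\le4ns$ and does not depend on the branch. As in Liouville's classical argument, form the product over all $2n$ roots:
$$\rho(A')=\prod_{\chi(z,A')=0}N(z,A').$$
This is a polynomial of degree at most $8n^2s$. Near $A$ it is bounded by a constant times $|g(A')|$, so $\rho\equiv0$. Hence $P(\partial)$ annihilates some branch, and $P\in\mathcal I$ by Lemma 2.1. ∎

*Proof of Theorem 1.1.* Fix $\nu$ with $\mathfrak q^\nu\subseteq\mathcal I$. It depends only on $m,n$.

**Lower Bound for the Kronecker Length.** Pick $i\le n$ with $i\ne k$, and perturb only the $2\times2$ block $B$ on the singular indices $\{k,i\}$. With $e_\pm=(1,\pm\sqrt{-1})^\top/\sqrt2$, write
$$B=\zeta_+e_+e_-^\top+\zeta_-e_-e_+^\top+\omega_+e_+e_+^\top+\omega_-e_-e_-^\top.$$
At the base point, $\zeta_\pm=(\sigma_k+\sigma_i)/2$ and $\omega_\pm=(\sigma_k-\sigma_i)/2$ are non-zero. The formula for the singular values of a $2\times2$ matrix gives, for suitable local square roots,
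$$\sigma_k=\sqrt{\zeta_+\zeta_-}+\sqrt{\omega_+\omega_-}.$$
Every partial derivative of either summand in its own two variables is non-zero.

For $\epsilon,\epsilon'\in\{\pm\}^p$, the entry
$$M_{\epsilon,\epsilon'}=T_p\big[e_{\epsilon_1}e_{\epsilon'_1}^\top,\dots,e_{\epsilon_p}e_{\epsilon'_p}^\top\big]$$
is therefore non-zero exactly when $\epsilon'=\pm\epsilon$. So $M$ is a direct sum of $2^{p-1}$ non-zero blocks. Each Kronecker term contributes a matrix of rank at most one to $M$. Hence $K_p\ge2^{p-1}$.

In particular $T_p\ne0$, and trivially $K_p\le(mn)^p$. It suffices to prove the remaining bounds for $p$ large in terms of $m,n$.

**Lower Bound for the Border Rank.** Put $s_0=\lfloor p/(8n^2+1)\rfloor$. By Lemma 5.1, the unfolding of $T_p$ that separates $s_0$ slots from the rest has rank $\dim(\mathcal P/\mathcal I)_{s_0}$. Since $\mathcal P/\mathfrak q$ contains $d$ algebraically independent linear forms,
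$$\dim(\mathcal P/\mathcal I)_s\ge\dim(\mathcal P/\mathfrak q)_s\ge\binom{s+d-1}{d-1}.\tag{5}$$
Thus $\underline R_p\ge cp^{d-1}$.

**A Filtration Attached to a Decomposition.** Suppose
$$T_p=\sum_{t=1}^Rc_t\,X_{t1}\otimes\dots\otimes X_{tp}$$
with non-zero complex matrices $X_{ti}$. Choose a linear form $\ell\notin\mathfrak q$ that vanishes on none of them, and rescale so that $\ell(X_{ti})=1$.

For $w\in\mathcal P_1^{\otimes s}$, let $[w]\in\mathcal P_s$ be its image under multiplication. Put
$$\operatorname{ev}(w)=\big(w(X_{t1}\otimes\dots\otimes X_{ts})\big)_{t\le R},\qquad\mathcal A_s=\operatorname{ev}(\mathcal P_1^{\otimes s})\subseteq\mathbb C^R.$$
Since $\operatorname{ev}(w\otimes\ell)=\operatorname{ev}(w)$, these spaces increase with $s$.

If $\operatorname{ev}(w)=0$, contracting the first $s$ slots of $T_p$ with $w$ gives zero. For $2\le s\le s_0$, Lemma 5.1 then gives $[w]\in\mathcal I$. We obtain well-defined linear maps
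$$\pi:\mathcal A_s\to(\mathcal P/\mathcal I)[1/\ell],\qquad\pi(\operatorname{ev}w)=[w]/\ell^s,$$
which are compatible with the inclusions.

**Lower Bound for the Rank.** Fix $2\le s\le s_0-3$, and put $\eta=\dim\mathcal A_{s+3}-\dim\mathcal A_s$. Lift the cubic $\theta\in\mathfrak q\setminus\mathcal I$ to $\mathcal P_1^{\otimes3}$, and evaluate the lift on slots $s+1,s+2,s+3$ of each term. These $R$ values define a diagonal operator $\tau$ on $\mathbb C^R$. With $\vartheta=\theta/\ell^3$,
$$\tau\mathcal A_s\subseteq\mathcal A_{s+3},\qquad\pi(\tau y)=\vartheta\,\pi(y)\quad(y\in\mathcal A_s),\qquad\vartheta^\nu=0.$$

We now use that $\tau$ is diagonal while $\vartheta$ is nilpotent. Define
$$\mathcal A'=\{y\in\mathcal A_s:\tau^jy\in\mathcal A_s\text{ for }1\le j\le\nu\},\qquad\mathcal N=\mathcal A_s\cap\ker\tau\subseteq\mathcal A'.$$
Imposed in succession, each condition defining $\mathcal A'$ is the vanishing of a linear map into $\mathcal A_{s+3}/\mathcal A_s$. Hence $\mathcal A'$ has codimension at most $\nu\eta$ in $\mathcal A_s$.

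Because $\tau$ is diagonal, $\ker\tau^\nu=\ker\tau$ and $\ker\tau\cap\operatorname{im}\tau=0$. Thus $\tau^\nu\mathcal A'\oplus\mathcal N$ is a subspace of $\mathcal A_s$ of dimension $\dim\mathcal A'$. The map $\vartheta\pi$ vanishes on both summands: for $y\in\mathcal A'$ we have $\pi(\tau^\nu y)=\vartheta^\nu\pi(y)=0$, and for $y\in\mathcal N$ we have $\vartheta\pi(y)=\pi(\tau y)=0$. So $\vartheta\pi$ has rank at most $\nu\eta$ on $\mathcal A_s$.

On the other hand, $\vartheta\pi(\operatorname{ev}w)=0$ means that $\ell^j[w]\theta\in\mathcal I$ for some $j$. Since $\mathcal I$ is primary, $\theta\notin\mathcal I$ and $\ell\notin\mathfrak q$, this forces $[w]\in\mathfrak q$. The rank of $\vartheta\pi$ is therefore at least $\dim(\mathcal P/\mathfrak q)_s$. By (5),
$$\dim\mathcal A_{s+3}-\dim\mathcal A_s\ge\frac1\nu\binom{s+d-1}{d-1}.$$
Summing over the positive multiples of $3$ up to $s_0-3$ gives $R\ge cp^d$.

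**A Decomposition Along $W$.** We use the Zariski–Nagata theorem (Eisenbud, 1995, §3.9). For a prime $\mathfrak q\subset\mathcal P$, it says that the polynomials vanishing to order at least $\nu$ at every point of $V(\mathfrak q)$ form the symbolic power $\mathfrak q^{(\nu)}$. This is the smallest $\mathfrak q$-primary ideal containing $\mathfrak q^\nu$. In our case $\mathfrak q^{(\nu)}\subseteq\mathcal I$.

Put $e=\nu-1$ and let $p>e$. Denote by $B(X,Z)$ the coefficient of $t^e$ in $(X+tZ)^{\otimes p}$. Let $\mathcal B$ be the real span of these tensors over $X\in W$ and $Z\in\mathbb R^{m\times n}$.

Pair real symmetric tensors with real forms of degree $p$ by $(X^{\otimes p},P)\mapsto P(X)$. A form $P$ is orthogonal to $\mathcal B$ exactly when $D^eP$ vanishes on $W$. By Euler's identity and the Zariski density of $W$ in $V(\mathfrak q)$, this is equivalent to $P\in\mathfrak q^{(\nu)}$.

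The pairing of $T_p$ with such a $P$ is $P(\partial)\sigma_k(A)=0$. Hence $T_p\in\mathcal B$. Since $\mathfrak q^{(\nu)}$ is defined over $\mathbb R$ and its variety has dimension $d$,
$$\dim\mathcal B=\dim(\mathcal P/\mathfrak q^{(\nu)})_p=O(p^{d-1}).$$
Choosing a basis from the spanning set, we write $T_p$ as a real linear combination of $O(p^{d-1})$ tensors $B(X,Z)$, each with $\operatorname{rank}X\le2$.

**The Three Upper Bounds.** It remains to bound the length of one $B(X,Z)$.

- Finite differences of order $e$ give border rank at most $e+1$.
- Interpolation at $p+1$ real points gives rank at most $p+1$.
- Expanding $X$ and $Z$ into rank-one matrices gives Kronecker length at most $\binom pe2^{p-e}n^e$.

Multiplying each by $O(p^{d-1})$ completes the proof. ∎

*Remark.* The first two constructions use only symmetric terms. The symmetric rank and symmetric border rank of $T_p$ therefore also have orders $p^d$ and $p^{d-1}$.

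## 6. Special Case ($p\ge3$ Fixed): Dependence on the Matrix Size

*Proof of the second statement of Theorem 1.3.*

**Counting Walks.** Expanding $T_p$ in matrix units bounds $K_p$ by the number of non-zero entries. By Lemma 2.2, each such entry is specified by a walk $k,i_1,\dots,i_{p-1},k$, a choice of the row endpoint of each edge, and an ordering of the edges.

Every edge has a column index, so no two consecutive vertices exceed $n$. Hence at most $\lfloor p/2\rfloor$ of $i_1,\dots,i_{p-1}$ exceed $n$. Summing over the possible positions of these vertices gives
$$K_p\le4^p\,p!\;m^{\lfloor p/2\rfloor}n^{\lfloor(p-1)/2\rfloor}.$$

**A Diagonal Submatrix.** Choose pairwise disjoint sets $N_1,\dots,N_{p-1}\subseteq\{1,\dots,m\}\setminus\{k\}$ as follows. For even $j$, take $\lfloor(n-1)/(p-1)\rfloor$ indices from $\{1,\dots,n\}$. For odd $j$, take $\lfloor(m-1)/(p-1)\rfloor$ of the remaining indices. Put $N_0=N_p=\{k\}$.

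In slot $j$, allow only matrix units joining $N_{j-1}$ to $N_j$, with the row index in the odd-numbered set. Unfold $T_p$ into odd slots against even slots. Each of $N_1,\dots,N_{p-1}$ meets exactly one odd slot and one even slot. The rows and columns of the resulting submatrix are thus both indexed by $N_1\times\dots\times N_{p-1}$.

An off-diagonal entry has a vertex of degree one, so it vanishes by Lemma 2.2(1). A diagonal entry is a simple cycle, with value $\prod_ja_{i_j}\ne0$ by Lemma 2.2(2). Therefore
$$\underline R_p\ge\Big\lfloor\frac{m-1}{p-1}\Big\rfloor^{\lfloor p/2\rfloor}\Big\lfloor\frac{n-1}{p-1}\Big\rfloor^{\lfloor(p-1)/2\rfloor}.$$
For $n\ge p$ this matches the upper bound up to a factor depending only on $p$. ∎

## 7. Special Case ($p=2$): Exact Length of the Hessian

*Proof of the first statement of Theorem 1.3.* Formula (1) extends by continuity to matrices whose other singular values repeat. It has $(m-1)+(n-1)+2(r-1)$ terms, so it remains to prove the lower bound.

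**Separating Left and Right Factors.** In singular coordinates, $T_2[xy^\top,x'y'^\top]$ is the value at $(x\otimes x',\,y\otimes y')$ of the bilinear form
$$H=y_ky'_k\sum_{i\ne k}a_ix_ix'_i+x_kx'_k\sum_{j\ne k}a_jy_jy'_j+\sum_{l\ne k,\,l\le r}b_l\big(x_lx'_ky_ky'_l+x_kx'_ly_ly'_k\big).$$
A Kronecker representation with $R$ terms gives $H(f,g)=\phi(f)^\top\psi(g)$, where
$$\phi(x\otimes x')=\big(\lambda_t(x)\lambda'_t(x')\big)_{t\le R},\qquad\psi(y\otimes y')=\big(\mu_t(y)\mu'_t(y')\big)_{t\le R}$$
for some linear forms $\lambda_t,\lambda'_t,\mu_t,\mu'_t$.

**Nested Subspaces.** Let $U_0=\{x\in\mathbb C^m:x_k=0\}$, and set
$$F_0=U_0\otimes U_0,\qquad F_1=U_0\otimes\mathbb C^m+\mathbb C^m\otimes U_0.$$
Define $G_0\subseteq G_1\subseteq\mathbb C^n\otimes\mathbb C^n$ in the same way. The form $H$ vanishes on $F_0\times G_1$ and on $F_1\times G_0$. On $F_1\times G_1$ only its last sum survives, and this has rank $2(r-1)$.

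The first vanishing gives $R\ge\dim\phi(F_0)+\dim\psi(G_1)$. The second, together with the rank on $F_1\times G_1$, gives $\dim\psi(G_1)\ge\dim\psi(G_0)+2(r-1)$. Hence
$$R\ge\dim\phi(F_0)+\dim\psi(G_0)+2(r-1).\tag{6}$$

**Bounding the Two Images.** Choose $x\in U_0$ such that $\lambda_t(x)\ne0$ for every $t$ with $\lambda_t|_{U_0}\ne0$. Suppose $x'\in U_0$ and $\phi(x\otimes x')=0$. Then $\lambda'_t(x')=0$ for all those $t$, so $\phi$ vanishes on $U_0\otimes x'$.

Pairing with $\psi(v_k\otimes v_k)$ gives $a_ix'_i=0$ for every $i\ne k$, so $x'=0$. Thus $x'\mapsto\phi(x\otimes x')$ is injective on $U_0$, and $\dim\phi(F_0)\ge m-1$. The same argument gives $\dim\psi(G_0)\ge n-1$. By (6), $R\ge m+n+2r-4$. ∎

## 8. Conclusion

The known Kronecker formula for the singular-value Hessian has minimal length. At each higher fixed order, expansion in the singular bases is optimal up to a constant as the matrix grows. For a fixed size $m\ge n\ge3$ and growing order, much shorter formulas exist, because a singular value satisfies differential equations whose characteristic variety consists of matrices of rank at most two. The dimension of that variety gives the exact orders of rank and border rank. We have not determined the polynomial factor in the Kronecker length, and the constants in Theorem 1.1 are not explicit.

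## References

- Carlini, E., Catalisano, M.V., Chiantini, L., Geramita, A.V., Woo, Y., 2015. Symmetric tensors: rank, Strassen's conjecture and e-computability. arXiv:1506.03176.
- Eisenbud, D., 1995. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.
- Kato, T., 1995. *Perturbation Theory for Linear Operators*. Springer.
- Landsberg, J.M., 2012. *Tensors: Geometry and Applications*. American Mathematical Society.
- Luo, R., 2026. Principles of Lipschitz continuity in neural networks. arXiv:2602.04078.
- Luo, R., O'Riordan, C., McDermott, J., 2025. Higher-order singular-value derivatives of real rectangular matrices. arXiv:2506.03764.
- Magnus, J.R., 1985. On differentiating eigenvalues and eigenvectors. *Econometric Theory* 1, 179–191.
- Sce, M., 1957. Osservazioni sulle serie di potenze nei moduli quadratici. *Atti Accad. Naz. Lincei Rend.* (8) 23, 220–225.
- Sun, J.-G., 1988. A note on simple non-zero singular values. *Journal of Computational Mathematics* 6, 258–266.
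- Wang, K., Seigal, A., 2022. Lower bounds on the rank and symmetric rank of real tensors. arXiv:2202.11740.
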